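\documentclass[12pt,leqno]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Ltwo}{\mathbf{L}_2}
\newcommand{\step}[1]{\par\smallskip\noindent$#1^\circ$\ }
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}.\ }

\title{Global optimality under amenable symmetry\\ without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

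\begin{abstract}
A lower semi-continuous convex function that is invariant under an amenable group attains its minimum over a compact convex invariant set at an invariant point. How much convexity does this need? We show that it suffices to inspect the segments that join a point to its images under a set of generators. If an invariant function has no invariant minimizer, then over one of these segments it lies above a strictly concave parabola through its values at the endpoints. This extends Day's fixed-point theorem, and Orbanz's optimization version of it, to non-convex sets and functions. The conditions on the group and on the generators are necessary. We also obtain the invariant solution as a limit of local averages, whose deviation from invariance decays at a rate that depends on the group only through the number of generators.
\end{abstract}

\section{Introduction}

Let a group $\G$ act linearly on a locally convex space $X$, and let $f$ be a $\G$-invariant, lower semi-continuous (lsc) function on a compact convex invariant set $K\subset X$. We want to know when a point $x\in K$ can be replaced by a $\G$-invariant point $\bar x$ with $f(\bar x)\le f(x)$. The main theorem of Orbanz \cite[Theorem 6]{Orbanz}, which refines a fixed-point theorem of Day \cite{Day}, says that this is possible if $\G$ is amenable and $f$ is convex. We keep the assumptions on the group and on $K$, and replace convexity by a much weaker condition. This section describes the result and the method. Earlier work is discussed in Section \ref{sec:related}.

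\head{Problem sketch}
Suppose first that $\G$ is a group of orthogonal matrices, generated by a set $S$. Let $z$ have the smallest norm among all minimizers of $f$. If $z$ is not invariant, some $s\in S$ moves it. The points strictly between $z$ and $sz$ have smaller norm, so none of them is a minimizer. Thus symmetry can only be broken if there is a barrier between a minimizer and one of its neighbors on the orbit.

We show that the same is true for every amenable group and every compact $K$. The argument above does not carry over, since there is in general no invariant norm. Neither does that of \cite{Orbanz}, which uses the \emph{orbitope} $\Pi(x)$, the closed convex hull of the orbit of $x$. For convex $f$, the orbitope lies in the sublevel set $[f\le f(x)]$, so any limit of F{\o}lner averages of $x$ solves the problem. For the functions considered here, $f$ can be zero at $x$ and infinite at such a limit (Section \ref{sec:rayleigh}).

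\head{Approach}
We use amenability only to place an ergodic probability measure $\lambda$ on the closure of the orbit. Starting from a random point with law $\lambda$, we make moves $z\mapsto(1-t)z+t\,sz$ that increase $f$ at most negligibly. We have no control over the weights $t$. They are dictated by $f$, depend on the current point, and may be arbitrarily small. However, a long run of moves with the same $s$ averages the points $s^kz$ against the law of a sum of Bernoulli variables. Such a law is flat whatever the weights are, and this makes the run act like an orthogonal projection in $\Ltwo(\lambda)$. Alternating the projections for different generators leads to the barycenter of $\lambda$.

\head{Result summary}
Our main result is Theorem \ref{thm:main}. Let $\G$ be amenable, and let $\bar x$ be any extreme point of the set of invariant elements of $\Pi(x)$. For every invariant lsc function $f$, either
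\[
  f(\bar x)\;\le\;f(x),
\]
or there are $s\in S$, $c>0$ and $z\in K$ such that
\begin{equation}\label{eq:parabola}
  f\bigl((1-t)z+t\,sz\bigr)\;\ge\;f(z)+c\,t(1-t)\qquad\text{for all }t\in[0,1].
\end{equation}
The point $z$ can be chosen with $f(z)$ below any prescribed level $b>f(x)$. Since $f(sz)=f(z)$, a convex function never satisfies \eqref{eq:parabola}, and we recover the existence and optimality statements of \cite[Theorem 6]{Orbanz}.

It is enough that $S$ generates $\G$ as a closed normal subgroup. For the Euclidean group, for instance, $S$ can consist of one reflection. Proposition \ref{prop:converse} shows that this condition and amenability are both necessary. In Section \ref{sec:convergence}, we construct sequences of averages that converge to $\bar x$ on metrizable orbitopes, without passing to a subsequence.

\head{Applications}
Section \ref{sec:rayleigh} treats a non-convex class of negatively dependent probability measures. Section \ref{sec:isometric} treats isometric actions, where amenability can be dropped as well. In Hilbert space, we obtain a sharp bound on the cost of imposing symmetry in terms of the height of barriers.

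\section{Notation and terminology}

The space $X$ is a real locally convex Hausdorff space, and $\G$ is a topological group. As in \cite{Orbanz}, a locally compact Polish group is called \textbf{nice}. We say that $\G$ \textbf{acts continuously} on $X$ if it acts by continuous linear maps, and the action is jointly continuous on every compact invariant set. This includes all jointly continuous linear actions. The subspace of invariant elements is $X_\G$.

The letter $K$ always denotes a non-empty, compact, convex, $\G$-invariant subset of $X$, such as a compact orbitope. An \textbf{objective} on $K$ is a $\G$-invariant lsc function $f:K\to\R\cup\{\infty\}$. The \textbf{indicator} of a closed invariant set $C\subset K$ is the objective that equals $0$ on $C$ and $\infty$ elsewhere.

For a compact space $\Omega$, let $\Prob(\Omega)$ be the set of Radon probability measures, with the weak* topology. The barycenter of $\lambda\in\Prob(K)$ is denoted $\langle\lambda\rangle$. An invariant measure $\lambda$ is \textbf{ergodic} if the only $h\in\Ltwo(\lambda)$ with $h\circ\phi=h$ for all $\phi\in\G$ are the constants. We write $|\cdot|$ for the Euclidean norm of a vector in $\R^d$, and $\#S$ for the size of a finite set.

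\section{The basic objects}\label{sec:basic}

\subsection{Chords and barriers}

A \textbf{direction} is a finitely supported probability measure $\mu$ on $\G$. It acts on $X$ by $\mu z:=\sum_\phi\mu(\phi)\,\phi z$. We identify $s\in\G$ with the point mass at $s$. A set $\D$ of directions is \textbf{generating} if no proper closed normal subgroup of $\G$ contains all their supports.

The \textbf{chord} at $z\in K$ along $\mu$ consists of the points
\[
  z_t:=(1-t)z+t\,\mu z\quad\text{for }t\in I_\mu,
  \qquad\text{where }
  I_\mu:=\begin{cases}(0,1)&\text{if $\mu$ is a point mass,}\\ (0,\frac12]&\text{otherwise.}\end{cases}
\]
An objective $f$ has a \textbf{barrier} at $z$ along $\mu$ if $f(z)<\infty$ and there are $c>0$ and a neighborhood $V$ of $0$ such that
\begin{equation}\label{eq:barrier}
  f(z')\;\ge\;f(z)+c\,t(1-t)\qquad\text{for all }t\in I_\mu\text{ and }z'\in K\cap\bigl(z_t+t(1-t)V\bigr).
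\end{equation}
For a point mass, this implies \eqref{eq:parabola}. Given $\D$, we call $f$ \textbf{barrier-free below} $b$ if it has no barrier along any $\mu\in\D$ at any point $z$ with $f(z)<b$.

\begin{example}\label{ex:free}
(i) There is no barrier at $z$ along $\mu$ if $f(z_t)\le f(z)$ for a single $t\in I_\mu$. This $t$ may depend on $z$ and $\mu$ in any way. In particular, convex and quasi-convex objectives have no barriers.

(ii) There is also no barrier if $\liminf_{t\downarrow0}(f(z_t)-f(z))/t\le0$. For a differentiable function on $\R^d$ and a transposition of coordinates, this is the Schur--Ostrowski condition. It suffices that (i) holds at some points and (ii) at the others.

(iii) If $\G$ is generated by a finite set, the uniform distribution on this set is a generating direction by itself. There is then only one chord to inspect at each point. One transposition is generating for the finitary symmetric group, and one reflection for the group of isometries of $\R^d$.
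\end{example}

\subsection{Day's theorem without convexity}

The convex theory rests on Jensen's inequality. For ergodic measures, that inequality remains true in the absence of barriers. The group need not be amenable.

\begin{theorem}\label{thm:jensen}
Let $\G$ act continuously on $X$, and let $\D$ be generating. Let $f$ be an objective on $K$ that is barrier-free below $b$. If $a<b$ and $\lambda\in\Prob(K)$ is ergodic and concentrated on $[f\le a]$, then $f(\langle\lambda\rangle)\le a$.
\end{theorem}
\begin{proof} See Appendix \ref{app:basic}. \end{proof}

Ergodic measures are supplied by the following classical result. See \cite{GH} for an account.

\begin{fact}[Day \cite{Day}, Rickert \cite{Rickert}]\label{fact:day}
A nice group is amenable if and only if each of its jointly continuous affine actions on a non-empty compact convex subset of a locally convex Hausdorff space has a fixed point. Equivalently, each of its jointly continuous actions on a non-empty compact Hausdorff space preserves a Radon probability measure.
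\end{fact}

\begin{theorem}\label{thm:main}
Let a nice amenable group $\G$ act continuously on $X$, and let $\D$ be generating.

\smallskip\noindent
(i) For each $x\in K$, the compact convex set $\Pi(x)\cap X_\G$ is not empty. Each of its extreme points $\bar x$ satisfies
\[
  f(\bar x)\;\le\;f(x)
\]
for every objective $f$ on $K$ that is barrier-free below some level $b>f(x)$.

\smallskip\noindent
(ii) If an objective $f$ is barrier-free below some level $b>\min_Kf$, then
\[
  \min_{z\in K}f(z)\;=\;\min_{z\in K\cap X_\G}f(z).
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:basic}. \end{proof}

The point $\bar x$ depends on neither $f$ nor $\D$. Part (i) contains the inequality of \cite[Theorem 6]{Orbanz} for convex lsc functions $g$ on $\Pi(x)$ that are not invariant. Indeed, $f(z):=\sup_\phi g(\phi z)$ is a convex objective, so $g(\bar x)\le f(\bar x)\le\sup_\phi g(\phi x)$. For sets, we obtain a statement in which nothing is assumed about the shape of the set.

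\begin{corollary}\label{cor:sets}
Let a nice amenable group act continuously on $X$, and let $C\subset K$ be non-empty, closed and invariant. Let $S_C$ be the set of all $s\in\G$ such that, for each $z\in C$, the chord at $z$ along $s$ meets $C$. Then some point of $C$ is fixed by all elements of $S_C$.
\end{corollary}
\begin{proof}
The closed subgroup generated by $S_C$ is nice and amenable. Apply Theorem \ref{thm:main}(ii) to this subgroup, to $\D=S_C$, and to the indicator of $C$.
\end{proof}

The set $S_C$ is invariant under conjugation. Choosing $C=\arg\min f$ therefore gives the claim made in the introduction: if $f$ has no invariant minimizer, every generating set contains an $s$ for which some minimizer $z$ satisfies $f(z_t)>\min f$ for all $t\in(0,1)$.

Neither hypothesis on the pair $(\G,\D)$ can be weakened.

\begin{proposition}\label{prop:converse}
Let $\D$ be a set of directions in a nice group $\G$. The conclusion of Theorem \ref{thm:main}(ii) holds for all $X$, $K$ and $f$ if and only if $\G$ is amenable and $\D$ is generating.
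\end{proposition}
\begin{proof} See Appendix \ref{app:basic}. \end{proof}

\section{Convergence of averages}\label{sec:convergence}

Let $(\A_n)$ be a left F{\o}lner sequence in $\G$, and let $\F_n(x)$ be the average of $\phi x$ over $\phi\in\A_n$ under left Haar measure. It is stated in \cite[Theorem 6(ii)]{Orbanz} that $\F_n(x)$ has a convergent subsequence whenever $\Pi(x)$ is compact. That statement needs a further hypothesis, such as metrizability.

\begin{example}
Let $\Z$ act by shifts on the dual of $\ell_\infty(\Z)$ with the weak* topology. Take $x=\delta_0$ and $\A_n=\{1,\dots,n\}$. Then $\Pi(x)$ is compact, and $\F_n(x)$ is the uniform distribution on $\A_n$. Any subsequence can be thinned so that $n_{k+1}\ge4n_k$. Let $B$ be the union of the intervals $(n_{k-1},n_k]$ with $k$ even. The mass that $\F_{n_k}(x)$ gives to $B$ is at least $3/4$ for even $k$ and at most $1/4$ for odd $k$, so no subsequence converges.
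\end{example}

We hence assume that $\Pi(x)$ is compact and metrizable. There are then continuous linear functionals $\ell_1,\ell_2,\ldots$ that separate its points and are bounded by $1$ on it. For any such sequence, $\|z\|_\circ^2:=\sum_j2^{-j}\ell_j(z)^2$ defines a metric $\|z-z'\|_\circ$ for the topology of $\Pi(x)$.

\begin{proposition}\label{prop:convergence}
Let a nice amenable group act continuously on $X$. Let $\Pi(x)$ be compact and metrizable, and let $\bar x$ be an extreme point of $\Pi(x)\cap X_\G$.

\smallskip\noindent
(i) For every F{\o}lner sequence, there are $\psi_n\in\G$ such that $\F_n(\psi_nx)\to\bar x$.

\smallskip\noindent
(ii) Suppose a non-empty finite set $S=S^{-1}$ generates a dense subgroup. Let $\mu$ be uniform on $S$, and set $Lz:=(z+\mu z)/2$. There are $\psi_n\in\G$ such that $x_n:=L^n\psi_nx$ satisfies
\[
  x_n\to\bar x\qquad\text{and}\qquad\max_{s\in S}\|sx_n-x_n\|_\circ\;\le\;\#S\,\sqrt{2/n}\quad\text{for all }n\ge1.
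\]
\end{proposition}
\begin{proof} See Appendix \ref{app:convergence}. \end{proof}

In (ii), $x_n$ is an average over a ball of radius $n$ in the word metric, and $f(x_n)\le f(x)$ holds for every objective with $f\circ L\le f$. The rate does not involve the size of the F{\o}lner sets of $\G$. The proof does not, however, locate the centers $\psi_n$ of the balls.

\section{Application I: Negatively dependent measures}\label{sec:rayleigh}

Let the finitary symmetric group $\mathbb{S}=\bigcup_n\mathbb{S}_n$ act on $K=\Prob(\{0,1\}^\N)$ by permuting coordinates. A measure $P\in K$ is \textbf{strongly Rayleigh} if, for each $n$, the polynomial $\int\prod_{i\le n}w_i^{\omega_i}P(d\omega)$ has no zero with all $w_i$ in the open upper half-plane. These measures form a closed invariant set $C$ that contains all point masses. Borcea, Br\"and\'en and Liggett \cite{BBL} show that $(P+sP)/2\in C$ whenever $P\in C$ and $s$ is a transposition.

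The sum of a convex objective and the indicator of $C$ therefore has no barriers along transpositions. By Theorem \ref{thm:main}, every convex objective attains its minimum over $C$ at an exchangeable law. For this particular group, that can also be deduced by symmetrizing over the finite subgroups $\mathbb{S}_n$. The example shows, however, that the theorem does not reduce to the convex case, and that $\bar x$ must be chosen with care.

\begin{example}
Let $f$ be the indicator of $C$, and $x=\delta_\omega$ for $\omega=0101\ldots$ Choose $\psi_n,\psi_n'\in\mathbb{S}$ such that $\psi_n\omega$ begins with $n$ zeros and $\psi'_n\omega$ with $n$ ones. The sets $\A_n=\mathbb{S}_n\psi_n\cup\mathbb{S}_n\psi_n'$ form a F{\o}lner sequence, and
\[
  \F_n(x)\;\longrightarrow\;Q:=\tfrac12\delta_{000\ldots}+\tfrac12\delta_{111\ldots}.
\]
The polynomial $(1+w_1w_2)/2$ vanishes at $w_1=w_2=i$, so $f(Q)=\infty$, whereas $f(x)=0$. Hence $\Pi(x)$ is not contained in $[f\le f(x)]$, and extreme points cannot be replaced by F{\o}lner limits in Theorem \ref{thm:main}(i).
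\end{example}

\section{Application II: Isometric actions}\label{sec:isometric}

Theorem \ref{thm:jensen} applies whenever an invariant measure is available. One source of such measures is the following form of Ryll-Nardzewski's theorem.

\begin{fact}[{\cite[Lemma 1.1 and Theorem 1.5]{GM}}]\label{fact:rn}
A non-empty weakly compact subset of a Banach space that is invariant under a group of linear isometries carries an invariant Radon probability measure.
\end{fact}

\begin{corollary}\label{cor:isometric}
Let $X$ be a Banach space with its weak topology, and let any group $\G$ act continuously on $X$ by isometries. Let $f$ be an objective on $K$, and $x\in K$.

\smallskip\noindent
(i) If $\D$ is generating and $f$ is barrier-free below some $b>f(x)$, then $\Pi(x)$ contains an invariant element $\bar x$ with $f(\bar x)\le f(x)$.

\smallskip\noindent
(ii) Let $X$ be a Hilbert space, $S\subset\G$ generating, and $\kappa\ge0$. Suppose that for each $z\in K$ and $s\in S$, some $t\in(0,1)$ satisfies
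\[
  f\bigl((1-t)z+t\,sz\bigr)\;\le\;f(z)+\kappa\,t(1-t)\|z-sz\|^2.
\]
Then the orthogonal projection $\bar x$ of $x$ onto $X_\G$ lies in $K$, and $f(\bar x)\le f(x)+\kappa\|x-\bar x\|^2$.
\end{corollary}
\begin{proof}
By Fact \ref{fact:rn} and Lemma \ref{lem:ergodic}(i) below, the closure of the orbit of $x$ carries an ergodic measure. This closure lies in $[f\le f(x)]$, so (i) follows from Theorem \ref{thm:jensen}.

In (ii), $\Pi(x)$ lies in $x+X_\G^\perp$, so its only invariant element is the projection $\bar x$. We may assume $f(x)<\infty$. Since
\[
  \|(1-t)z+t\,sz\|^2=\|z\|^2-t(1-t)\|z-sz\|^2,
\]
the objective $f+\kappa\|\cdot\|^2$ has no barriers along $S$. Apply (i) to it, and use $\|x\|^2-\|\bar x\|^2=\|x-\bar x\|^2$.
\end{proof}

The bound in (ii) is attained by $f=-\kappa\|\cdot\|^2$ in finite dimension.

\section{Related work}\label{sec:related}

\noindent\emph{Day's theorem}. Its use for optimization over orbitopes is developed in \cite{Orbanz}, which traces the idea to Hunt, Stein and Le Cam. Several of its hypotheses have been relaxed. Without compactness, one obtains approximate fixed points \cite{BMP,Pachl}. Amenability can be traded for distality or non-sensitivity of the action \cite{GM}, and linearity for non-expansiveness \cite{Wisnicki,Variance}. These results produce fixed points, or approximate ones, in convex sets. The passage from invariant measures to fixed points is classical, and is also the theme of \cite{Variance}. We know of no earlier result for general amenable groups that asks for convexity only along generators, even in the case where all weights are $t=1/2$.

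\smallskip\noindent\emph{Non-convex sets}. Sets that are closed under $z\mapsto(z+Tz)/2$ are called $T$-regular by Veeramani \cite{Veeramani}. He proves a fixed-point theorem on such sets for a non-expansive map $T$ in a uniformly convex Banach space. For finite groups, symmetrization by repeated two-point averages is an old device, and is used for example in \cite{BBL}. Eaton and Perlman \cite{EP} study derivative conditions as in Example \ref{ex:free}(ii) for reflection groups.

\smallskip\noindent\emph{The proofs}. The finite cover in Lemma \ref{lem:descent} follows the standard construction of approximate solutions in Nagumo's viability theorem \cite{Aubin}. The link between the iteration $z\mapsto(1-t)z+tTz$ and sums of Bernoulli variables appears in \cite{CSV}. Lemma \ref{lem:ergodic} is a standard argument in ergodic theory. Proposition \ref{prop:convergence}(i) is a routine consequence of it and the mean ergodic theorem, and part (ii) uses a standard spectral estimate for lazy random walks. The new step is Lemma \ref{lem:projection}, which turns moves with uncontrolled weights into a linear operation that can be iterated over non-commuting generators.

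\begin{thebibliography}{99}\small
\bibitem{Aubin} J.-P. Aubin. \emph{Viability Theory}. Birkh\"auser, 1991.
\bibitem{BMP} C.~S. Barroso, B.~R. Mbombo and V.~G. Pestov. On topological groups with an approximate fixed point property. \emph{An. Acad. Brasil. Ci\^enc.} 89 (2017), 19--30.
\bibitem{BBL} J. Borcea, P. Br\"and\'en and T.~M. Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.} 22 (2009), 521--567.
\bibitem{CSV} R. Cominetti, J.~A. Soto and J. Vaisman. On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of Bernoullis. \emph{Israel J. Math.} 199 (2014), 757--772.
\bibitem{Day} M.~M. Day. Fixed-point theorems for compact convex sets. \emph{Illinois J. Math.} 5 (1961), 585--590.
\bibitem{EP} M.~L. Eaton and M.~D. Perlman. Reflection groups, generalized Schur functions, and the geometry of majorization. \emph{Ann. Probab.} 5 (1977), 829--860.
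\bibitem{EW} M. Einsiedler and T. Ward. \emph{Ergodic Theory with a View Towards Number Theory}. Springer, 2011.
\bibitem{GM} E. Glasner and M. Megrelishvili. On fixed point theorems and nonsensitivity. arXiv:1007.5303.
\bibitem{GH} R. Grigorchuk and P. de la Harpe. Amenability and ergodic properties of topological groups: from Bogolyubov onwards. arXiv:1404.7030.
\bibitem{Halperin} I. Halperin. The product of projection operators. \emph{Acta Sci. Math. (Szeged)} 23 (1962), 96--99.
\bibitem{Variance} \emph{Minimizing the variance: from invariant measures to fixed points}. Preprint, arXiv:2612.23513, 2026.
\bibitem{Orbanz} P. Orbanz. Global optimality under amenable symmetry constraints. arXiv:2402.07613.
\bibitem{Pachl} J. Pachl. Approximate fixed points and B-amenable groups. arXiv:1711.02171.
\bibitem{Phelps} R.~R. Phelps. \emph{Lectures on Choquet's Theorem}. Second edition, Springer, 2001.
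\bibitem{Rickert} N.~W. Rickert. Amenable groups and groups with the fixed point property. \emph{Trans. Amer. Math. Soc.} 127 (1967), 221--232.
\bibitem{Veech} W.~A. Veech. Topological dynamics. \emph{Bull. Amer. Math. Soc.} 83 (1977), 775--830.
\bibitem{Veeramani} P. Veeramani. On some fixed point theorems on uniformly convex Banach spaces. \emph{J. Math. Anal. Appl.} 167 (1992), 160--166.
\bibitem{Wisnicki} A. Wi\'snicki. Amenable semigroups and nonexpansive dynamical systems. arXiv:1909.09723.
\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:basic}}\label{app:basic}

The proof of Theorem \ref{thm:jensen} takes two lemmas. In both, $f$, $a$, $b$ and $\lambda$ are as in the theorem, $\mu\in\D$ is fixed, and $M:X\to X$ is the continuous linear map $z\mapsto\mu z$. We use powers $M^k$ with $k\in\Z_\mu$, where $\Z_\mu:=\Z$ if $\mu$ is a point mass and $\Z_\mu:=\{0,1,\ldots\}$ otherwise. All these powers map $K$ into $K$. The first lemma describes a long run of moves along $\mu$.

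\begin{lemma}\label{lem:descent}
Let $\ell:X\to\R^d$ be linear and continuous, with $|\ell|\le1$ on $K$. Let $m\ge1$ be an integer, $0<\varepsilon<b-a$, and $z\in[f\le a]$. Then there are $z'\in[f\le a+\varepsilon]$ and a probability distribution $q$ on $\Z$, with finite support in $\Z_\mu$, such that
\begin{equation}\label{eq:track}
  \Bigl|\,\ell(z')-\sum\nolimits_kq(k)\,\ell(M^kz)\Bigr|\;\le\;\varepsilon
\end{equation}
and
\begin{equation}\label{eq:flat}
  \max_kq(k)\le\frac1{\sqrt m},\qquad
  \sum_k|q(k+1)-q(k)|\le\frac2{\sqrt m},\qquad
  \sum_kq(k)(k-m)^2\le2m.
\end{equation}
\end{lemma}

\begin{proof}
Set $\eta:=\varepsilon/(2m+2)$ and fix an integer $R\ge4(m+1)/\varepsilon$. The set
\[
  V:=\{u\in X\,:\,|\ell(M^ku)|<\eta\text{ for all }k\in\Z_\mu\text{ with }|k|\le2m+R\}
\]
is an open convex neighborhood of $0$. Since $f$ is lsc, the set
\[
  \Gamma:=\{(y,r)\in K\times[a,a+\varepsilon]\,:\,f(y)\le r\}
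\]
is compact.

\step1 We claim that for each $(y,r)\in\Gamma$ there are $t\in(0,\frac12]$, $\sigma\in\{-1,1\}\cap\Z_\mu$ and $y^+\in K$ with
\begin{equation}\label{eq:move}
  y^+-(1-t)y-tM^\sigma y\;\in\;tV\qquad\text{and}\qquad f(y^+)\;<\;r+\eta t.
\end{equation}
Let $V':=V\cap MV$ if $\mu$ is a point mass, and $V':=V$ otherwise. Since $f(y)<b$, there is no barrier at $y$. Thus \eqref{eq:barrier} fails for the constant $\eta$ and the neighborhood $V'$, and there are $\tau\in I_\mu$ and $y'\in K$ such that
\[
  y'-(1-\tau)y-\tau My\in\tau(1-\tau)V'\qquad\text{and}\qquad f(y')<r+\eta\,\tau(1-\tau).
\]
If $\tau\le\frac12$, take $(t,\sigma,y^+)=(\tau,1,y')$. If $\tau>\frac12$, then $M$ is a group element, and we take $(t,\sigma,y^+)=(1-\tau,-1,M^{-1}y')$. In the latter case, $f(y^+)=f(y')$ by invariance.

\step2 For a fixed triple $(t,\sigma,y^+)$, the conditions \eqref{eq:move} are open in $(y,r)$. Finitely many triples therefore serve all of $\Gamma$. We use only these, so that $t$ is bounded away from $0$.

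Start at $(z_0,r_0):=(z,a)$. Given $(z_{i-1},r_{i-1})\in\Gamma$, choose a triple $(t_i,\sigma_i,z_i)$ for it, and set $r_i:=r_{i-1}+\eta t_i$. Stop at the first $n$ with $t_1+\dots+t_n\ge m$. Then
\[
  m\;\le\;t_1+\dots+t_n\;<\;m+\tfrac12.
\]
At each step, $f(z_i)<r_i\le a+\eta(m+1)\le a+\varepsilon$, so the recursion stays in $\Gamma$. We denote the errors by
\[
  e_i:=z_i-(1-t_i)z_{i-1}-t_iM^{\sigma_i}z_{i-1}\;\in\;t_iV.
\]

\step3 The numbers $t_i$ and $\sigma_i$ are now fixed. Let $B_1,\dots,B_n$ be independent Bernoulli variables with means $t_1,\dots,t_n$. Let $j$ be an integer nearest to $m-\sum_i\sigma_it_i$. Then $0\le j\le2m$, and $j=0$ if $\mu$ is not a point mass. Define
\[
  z':=M^jz_n,\qquad Y_i:=j+\sum\nolimits_{k>i}\sigma_kB_k,\qquad q:=\text{law of }Y_0.
\]
Each $Y_i$ takes values in $\Z_\mu$. Since $M^j$ is a group element, $f(z')=f(z_n)\le a+\varepsilon$.

\step4 We verify \eqref{eq:track}. We only control $\ell(M^ke_i)$ for bounded $k$, so we restrict to the events $H_i:=\{\sum_{k>i}B_k\le R\}$. They increase with $i$, the event $H_n$ is certain, and $|Y_i|\le2m+R$ on $H_i$. Set
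\[
  g_i:=\mathbb{E}\bigl[\ell(M^{Y_i}z_i)\,\mathbf{1}_{H_i}\bigr],
\]
so that $g_n=\ell(z')$. We have $Y_{i-1}=Y_i+\sigma_iB_i$, and $B_i$ is independent of $(Y_i,\mathbf{1}_{H_i})$. Integrating out $B_i$ gives
\[
  \mathbb{E}\bigl[\ell(M^{Y_{i-1}}z_{i-1})\mathbf{1}_{H_i}\bigr]
  \;=\;g_i-\mathbb{E}\bigl[\ell(M^{Y_i}e_i)\mathbf{1}_{H_i}\bigr].
\]
By the definition of $V$, and since $|\ell|\le1$ on $K$, it follows that
\[
  |g_i-g_{i-1}|\le\eta t_i+\mathbb{P}(H_i\setminus H_{i-1}).
\]
We sum over $i$, and use $\mathbb{P}(H_0^c)\le(m+1)/R$, which holds by Markov's inequality:
\[
  \bigl|\ell(z')-\mathbb{E}\,\ell(M^{Y_0}z)\bigr|\;\le\;|g_n-g_0|+\mathbb{P}(H_0^c)
  \;\le\;\eta(m+1)+\frac{2(m+1)}R\;\le\;\varepsilon.
\]

\step5 It remains to verify \eqref{eq:flat}. The variance $v=\sum_it_i(1-t_i)$ of $Y_0$ lies in $[m/2,m+\frac12]$, and $|\mathbb{E}Y_0-m|\le\frac12$. This gives the third inequality.

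For $|\theta|\le\pi$, the characteristic function of $\sigma_iB_i$ has squared modulus
\[
  1-4t_i(1-t_i)\sin^2(\theta/2)\;\le\;\exp\bigl(-4t_i(1-t_i)\theta^2/\pi^2\bigr).
\]
Fourier inversion and $v\ge m/2$ then yield the first inequality,
\[
  q(k)\;\le\;\frac1{2\pi}\int_\R e^{-m\theta^2/\pi^2}d\theta\;=\;\frac{\sqrt\pi}{2\sqrt m}\;\le\;\frac1{\sqrt m}.
\]
Finally, $q$ is a shifted convolution of distributions on pairs of adjacent integers. It is therefore log-concave, and hence unimodal, so $\sum_k|q(k+1)-q(k)|=2\max_kq(k)$.
\end{proof}

The distribution $q$ depends on $z$, in a way that need not be measurable. The next lemma removes this dependence. Write $C:=[f\le a]$. We regard linear functionals as elements of $\Ltwo(\lambda)$, and apply operators to $\R^d$-valued functions coordinatewise. Call a linear contraction $T$ of $\Ltwo(\lambda)$ \textbf{feasible} if, for every $d$ and every continuous linear $\ell:X\to\R^d$,
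\[
  (T\ell)(y)\;\in\;\ell(C)\qquad\text{for $\lambda$-almost all }y.
\]
Since $\lambda$ is invariant, $U_\mu h:=\sum_\phi\mu(\phi)\,h\circ\phi$ is a contraction of $\Ltwo(\lambda)$. Let $E_\mu$ be the orthogonal projection onto the fixed vectors of $U_\mu$.

\begin{lemma}\label{lem:projection}
If $T$ is feasible, so is $TE_\mu$.
\end{lemma}

\begin{proof}
Abbreviate $U=U_\mu$ and $E=E_\mu$. The averages $A_N:=N^{-1}\sum_{i=0}^{N-1}U^i$ converge strongly to $E$, by the mean ergodic theorem for contractions of a Hilbert space. Fix a continuous linear $\ell:X\to\R^d$, scaled so that $|\ell|\le1$ on $K$, and set $w:=TE\ell$. By linearity, $U^k\ell=\ell\circ M^k$ for $k\ge0$.

Fix $0<\varepsilon<b-a$ and positive integers $p$, $N$ and $m\ge p^2$. Set
\[
  C_\varepsilon:=[f\le a+\varepsilon]\qquad\text{and}\qquad J:=\{k\in\Z:|k-m|\le p\sqrt m\}\subset[0,2m].
\]

\step1 Apply feasibility of $T$ to the map with components $\ell\circ M^k$, for $0\le k\le2m+N$. For almost every $y$, we obtain a single point $z\in C$ with
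\begin{equation}\label{eq:represent}
  \ell(M^kz)\;=\;(TU^k\ell)(y)\qquad\text{for all }0\le k\le2m+N.
\end{equation}
Fix such $y$ and $z$. For $k\in\Z_\mu$, write $u_k:=\ell(M^kz)$ and $\bar u_k:=N^{-1}\sum_{i=0}^{N-1}u_{k+i}$. These vectors have norm at most $1$. By \eqref{eq:represent} and $U^kE=E$,
\begin{equation}\label{eq:window}
  \bar u_k-w(y)\;=\;\bigl(TU^k(A_N-E)\ell\bigr)(y)\qquad\text{for }k\in J.
\end{equation}

\step2 Let $z'\in C_\varepsilon$ and $q$ be given by Lemma \ref{lem:descent}. By the second inequality in \eqref{eq:flat}, shifting $q$ by $i<N$ places changes it by at most $2N/\sqrt m$ in the $\ell_1$-norm. Together with \eqref{eq:track}, this shows
\[
  |\ell(z')-w(y)|\;\le\;\varepsilon+\frac{2N}{\sqrt m}+\sum\nolimits_kq(k)\,|\bar u_k-w(y)|.
\]
By the third inequality in \eqref{eq:flat}, $q$ has mass at most $2/p^2$ outside $J$. On $J$, we use the first inequality and \eqref{eq:window}. Hence
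\[
  \operatorname{dist}\bigl(w(y),\ell(C_\varepsilon)\bigr)
  \;\le\;\varepsilon+\frac{2N}{\sqrt m}+\frac{2(1+|w(y)|)}{p^2}
  +\frac1{\sqrt m}\sum_{k\in J}\bigl|\bigl(TU^k(A_N-E)\ell\bigr)(y)\bigr|.
\]

\step3 This bound involves neither $z$ nor $q$, and both sides are measurable in $y$. The operators $T$, $U$ and $E$ are contractions, and $\#J\le(2p+1)\sqrt m$. Integration therefore gives
\[
  \int\operatorname{dist}\bigl(w,\ell(C_\varepsilon)\bigr)\,d\lambda
  \;\le\;\varepsilon+\frac{2N}{\sqrt m}+\frac4{p^2}+(2p+1)\,\|(A_N-E)\ell\|_{\Ltwo(\lambda)}.
\]
Let $m\to\infty$, then $N\to\infty$, and then $p\to\infty$. The integral is thus at most $\varepsilon$.

As $\varepsilon\downarrow0$, the compact sets $C_\varepsilon$ decrease to $C$, so the compact sets $\ell(C_\varepsilon)$ decrease to $\ell(C)$. The integrand hence increases to $\operatorname{dist}(w,\ell(C))$. By monotone convergence, $w\in\ell(C)$ almost surely.
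\end{proof}

To combine different directions, we use alternating projections.

\begin{fact}[Halperin \cite{Halperin}]\label{fact:halperin}
If $E_1,\dots,E_k$ are orthogonal projections in a Hilbert space, $(E_1\cdots E_k)^n$ converges strongly to the orthogonal projection onto the intersection of their ranges.
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:jensen}]
\leavevmode
\step1 Since $f$ is invariant, a barrier at $z$ along $\psi\mu\psi^{-1}$ yields a barrier at $\psi^{-1}z$ along $\mu$. We may therefore add all conjugates of its elements to $\D$. The supports of the directions then generate a dense subgroup of $\G$.

\step2 Suppose $h\in\Ltwo(\lambda)$ satisfies $U_\mu h=h$ for all $\mu\in\D$. All vectors $h\circ\phi$ have the same norm as $h$, so strict convexity of the norm implies $h\circ\phi=h$ for $\phi$ in the support of any $\mu\in\D$.

The map $\phi\mapsto h\circ\phi$ from $\G$ to $\Ltwo(\lambda)$ is continuous. For continuous $h$, this follows from joint continuity of the action on the compact set $K$, and it extends to all $h$ by density. Thus $h$ is invariant under $\G$, and constant by ergodicity. The ranges of the projections $E_\mu$ hence intersect in the constants.

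\step3 The identity is feasible, since $\lambda(C)=1$. By Lemma \ref{lem:projection}, so is every finite product of projections $E_\mu$ with $\mu\in\D$. Feasibility passes to strong limits of nets, because the functions with values in the closed set $\ell(C)$ form a closed subset of $\Ltwo(\lambda)^d$.

By Fact \ref{fact:halperin}, the projection onto the intersection of finitely many of the ranges is feasible. These projections form a decreasing net, which converges strongly to the projection onto the constants by step $2^\circ$. That projection is therefore feasible, which means
\[
  \ell(\langle\lambda\rangle)\;=\;\int\ell\,d\lambda\;\in\;\ell(C)\qquad\text{for every continuous linear }\ell:X\to\R^d.
\]

\step4 The closed subsets $\{z\in C:\ell(z)=\ell(\langle\lambda\rangle)\}$ of the compact set $C$, indexed by the continuous linear functionals $\ell$, thus have the finite intersection property. They have a common point, and since the functionals separate points, it is $\langle\lambda\rangle$. Hence $\langle\lambda\rangle\in C$.
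\end{proof}

\begin{lemma}\label{lem:ergodic}
Let $\G$ act continuously on $X$, and let $\Omega$ be the closure of the orbit of $x\in K$.

\smallskip\noindent
(i) If $\Omega$ carries an invariant Radon probability measure, it carries an ergodic one.

\smallskip\noindent
(ii) If $\G$ is nice and amenable, every extreme point of $\Pi(x)\cap X_\G$ is the barycenter of an ergodic measure on $\Omega$.
\end{lemma}

\begin{proof}
\leavevmode
\step1 The invariant measures form a compact convex subset $\Prob_\G$ of $\Prob(\Omega)$. Suppose $\lambda\in\Prob_\G$ is not ergodic. A non-constant invariant element of $\Ltwo(\lambda)$ has a sublevel set $B$ with $0<\lambda(B)<1$, and each $\phi\in\G$ preserves $B$ up to a null set. The normalized restrictions of $\lambda$ to $B$ and to its complement are invariant, so $\lambda$ is not extreme. Extreme points of $\Prob_\G$ are thus ergodic, and (i) follows from the Krein--Milman theorem.

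\step2 The barycenter map $\Prob(\Omega)\to\Pi(x)$ is continuous, affine and equivariant, and it is onto \cite[Proposition 1.2]{Phelps}. Its fiber over an invariant point is non-empty, compact, convex and invariant, and meets $\Prob_\G$ by Fact \ref{fact:day}. Hence $\Prob_\G$ is mapped onto $\Pi(x)\cap X_\G$. The preimage in $\Prob_\G$ of an extreme point is a non-empty closed face. Any extreme point of this face is extreme in $\Prob_\G$, and so is ergodic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The set $\Pi(x)\cap X_\G$ is closed in $K$ and convex, and it is non-empty by Fact \ref{fact:day}. By Lemma \ref{lem:ergodic}, an extreme point $\bar x$ is the barycenter of an ergodic measure on the closure of the orbit of $x$. This closure lies in $[f\le f(x)]$, since $f$ is invariant and lsc. Theorem \ref{thm:jensen} with $a=f(x)$ gives (i). For (ii), apply (i) to a minimizer $x$ of $f$ on $K$.
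\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
Sufficiency is Theorem \ref{thm:main}. For necessity, we use that a jointly continuous action on a compact Hausdorff space $\Omega$ induces a continuous action on the space $X$ of signed Radon measures on $\Omega$, with the weak* topology. We take $K=\Prob(\Omega)$.

If $\G$ is not amenable, choose $\Omega$ without an invariant measure, by Fact \ref{fact:day}. Then $f=0$ has no barriers, but $K\cap X_\G$ is empty.

If $\D$ is not generating, all supports lie in a proper closed normal subgroup $\mathbb{H}$. By a theorem of Veech \cite{Veech}, every locally compact group acts freely and jointly continuously on some non-empty compact Hausdorff space. Let $\Omega$ be such a space for $\G/\mathbb{H}$, and let $f$ be the indicator of the set of point masses. Since $\mu z=z$ for all $\mu\in\D$ and $z\in K$, there are no barriers along $\D$. No point mass is invariant, so $f$ has no invariant minimizer.
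\end{proof}

\section{Proofs for Section \ref{sec:convergence}}\label{app:convergence}

\begin{proof}[Proof of Proposition \ref{prop:convergence}]
By Lemma \ref{lem:ergodic}, $\bar x=\langle\lambda\rangle$ for an ergodic measure $\lambda$ on the closure $\Omega$ of the orbit of $x$. Since the orbit is dense in $\Omega$, every continuous $g:\Omega\to\R$ and every $r\in\R$ satisfy
\begin{equation}\label{eq:select}
  \int g\,d\lambda<r\qquad\Longrightarrow\qquad g(\psi x)<r\quad\text{for some }\psi\in\G.
\end{equation}

\step1 The function $\ell_j\circ\F_n$ is continuous on $\Omega$, and is the average of $\ell_j\circ\phi$ over $\phi\in\A_n$. By the mean ergodic theorem for F{\o}lner sequences \cite[Chapter 8]{EW}, it converges in $\Ltwo(\lambda)$ to the constant $\int\ell_j\,d\lambda=\ell_j(\bar x)$. Summing over $j$ shows $\int\|\F_n(y)-\bar x\|_\circ^2\,\lambda(dy)\to0$, and \eqref{eq:select} gives (i).

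\step2 For (ii), write $U_sh:=h\circ s$, and let $W:=(1+U_\mu)/2$ on $\Ltwo(\lambda)$. Then $W^n\ell=\ell\circ L^n$ for linear $\ell$. The operator $W$ is self-adjoint with spectrum in $[0,1]$. Its fixed vectors are the constants, as in step $2^\circ$ of the proof of Theorem \ref{thm:jensen}. By the spectral theorem, $W^n\ell_j\to\ell_j(\bar x)$ in $\Ltwo(\lambda)$, and so
\[
  \delta_n\;:=\;\frac1n+\int\|L^ny-\bar x\|_\circ^2\,\lambda(dy)\;\longrightarrow\;0.
\]

\step3 Every $h\in\Ltwo(\lambda)$ satisfies $\sum_{s\in S}\|U_sh-h\|^2=4\,\#S\,\langle h,(1-W)h\rangle$. Apply this to $W^nh$, and use $(1-u)u^{2n}\le1/(2en)$ for $u\in[0,1]$. We obtain the operator norm bound
\[
  \|(U_s-1)W^n\|^2\;\le\;\frac{2\,\#S}{en}\;<\;\frac{\#S}n\qquad\text{for }s\in S.
\]
Since $S=S^{-1}$, taking adjoints gives the same bound for $W^n(U_s-1)$. Now
\[
  \ell_j(sL^ny-L^ny)=\bigl(W^n(U_s-1)\ell_j\bigr)(y),
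\]
and $\ell_j$ has norm at most $1$ in $\Ltwo(\lambda)$. Hence $\int\|sL^ny-L^ny\|_\circ^2\,\lambda(dy)<\#S/n$ for each $s\in S$.

\step4 By steps $2^\circ$ and $3^\circ$, the continuous function
\[
  g_n(y)\;:=\;\frac{\|L^ny-\bar x\|_\circ^2}{\delta_n}+\frac n{(\#S)^2}\sum_{s\in S}\|sL^ny-L^ny\|_\circ^2
\]
has integral less than $2$. Choose $\psi_n$ with $g_n(\psi_nx)<2$, by \eqref{eq:select}. Then $\|x_n-\bar x\|_\circ^2<2\delta_n$, and $\|sx_n-x_n\|_\circ^2<2(\#S)^2/n$ for all $s\in S$.
\end{proof}

\end{document}
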